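# The Exchange Rate Between Seeds and Network Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who wants to start a cascade can pay for information about the network or pay for more seeds. We determine the worst-case trade-off between the two, including its leading constant. Suppose the planner uses $\lambda k$ seeds, surveys a fraction $\beta$ of a directed $n$-node network, and is compared with the best $k$ seeds chosen with full knowledge. When $\beta\to0$ and $\lambda=(n/k)^{o(1)}$, the largest share of the optimal spread that can be guaranteed is
$$\frac{z}{1+z}+o(1),\qquad\text{where}\quad z=\frac{\beta\lambda\log\lambda}{\log(n/k)}.$$
An efficient link-tracing algorithm attains this curve on every network, and no algorithm does better. In particular, $\lambda$ times more seeds divide the cost of near-optimal seeding by about $\lambda$, a rate that is optimal up to a logarithm on undirected networks too. Without extra seeds, we show that network information is cheap whenever it is valuable: if random seeding needs $\lambda k$ seeds to get a small share of the optimum, surveying an $\tilde O(1/\lambda)$ fraction of the network gives a $(1-1/e-\epsilon)$-approximation.

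## 1 Introduction

An organization that wants a product or a health practice to spread by word of mouth has two things to buy. It can pay people to adopt first, and it can pay for a survey that tells it whom to choose. The theory of influence maximization (Kempe et al. 2003) assumes that the survey has already been done.

Two lines of work question that assumption. Eckles, Esfandiari, Mossel and Rahimian (2022) fix the number of seeds and bound the number of queries needed to choose them well. Their bound is at least linear in the population, and their lower bound shows that dense networks can require far more. Akbarpour, Malladi and Saberi (2020) drop the survey altogether. They show that, in certain random graphs, a few additional random seeds do as well as complete information. Eckles et al. explore the ground between these positions by simulation on one network, where they find diminishing returns to information.

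This paper answers the underlying question for arbitrary networks: how much spread can be guaranteed with a given number of seeds and a given number of queries? Section 2 sets up the problem. Section 3 gives the algorithm and the matching hardness results. Section 4 relates the price of information to its value on individual networks, and Section 5 concludes. Proofs are in Appendix A, and Appendix B treats the linear threshold model.

### 1.1 Main contributions

We work in the independent cascade model, with $n$ nodes, $m$ arcs and cascade probability $p$. The benchmark $\mathsf{OPT}_k$ is the largest expected spread of $k$ seeds. Cost is counted either in edge queries, with $W=pm$, or in interviews of individual nodes, with $W=n$. In both cases $W$ is the cost of probing everyone once. For an algorithm that may use $K=\lambda k$ seeds, put
$$\ell=\frac{\log(n/k)}{\log\lambda}.$$

Our main result is Theorem 2, which we summarize as follows.

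> **The exact trade-off.** Let $\ell\to\infty$ and $\beta\to0$, with $z=\beta\lambda/\ell$ tending to a positive constant. With $\lambda k$ seeds and a budget of $\beta W$, the largest fraction of $\mathsf{OPT}_k$ that can be guaranteed on all directed networks is $z/(1+z)+o(1)$.

Thus seeds and information matter essentially through their product. The algorithm also has a non-asymptotic guarantee (Theorem 1 and Corollary 1), and its rate cannot be improved much on undirected networks (Theorem 3).

> **Near-optimal spread from a sublinear survey.** For $\lambda\ge8\log^2(1/\epsilon)$, one can find $\lambda k$ seeds with expected spread at least $(1-2\epsilon)\mathsf{OPT}_k$ at expected cost $18\ell W/(\epsilon\lambda)$. For every $p$, any constant fraction of $\mathsf{OPT}_k$ requires $\Omega(pm/\lambda)$ edge queries on undirected networks.

The same algorithm is useful when only $k$ seeds are allowed (Theorem 4). Let $\mathsf{RAND}(J)$ be the expected spread of $J$ random seeds.

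> **Valuable information is cheap.** On every network and for every $J$, a survey of expected cost $O(\epsilon^{-2}kW\log(en/k)/J)$ finds $k$ seeds with expected spread at least $(1-1/e)\big(\mathsf{OPT}_k/(1+\epsilon)-\mathsf{RAND}(J)\big)$.

So either a moderate number of random seeds already gets a constant share of the optimum, or a small survey does. Theorem 5 gives a partial converse that holds network by network.

### 1.2 Related work

Eckles et al. (2022) obtain $(1-1/e)\mathsf{OPT}_k-\epsilon n$ from $\tilde O_\epsilon(pn^2+\sqrt{kp}\,n^{1.5}+kn)$ edge queries. We use their query model, and our undirected hard example develops their rewired cliques. Wilder et al. (2018) obtain sublinear query bounds for stochastic block models.

Reverse sampling is due to Borgs et al. (2014). Their early-termination algorithm is the closest earlier sublinear result. It runs in time $O(\beta(m+n)k\log n)$ and obtains an $\Omega(\beta)$ fraction of the optimum, which they show is nearly optimal for fixed $k$. It rests on the observation that either many samples are affordable or a suitably random node is influential. That algorithm pays for a small survey by losing almost all of the spread. Ours pays in seeds and keeps the spread.

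Seddighin (2026) and Zhang (2026) independently obtain a $(1-1/e-\epsilon)$-approximation in nearly linear time for every $k$. Building on Guo et al. (2020), Zhang reserves $O(\epsilon k)$ cost-weighted random seeds and stops each reverse search when it meets one. Our exponential allowance is a version of this device, used with many more than $k$ random seeds, and the cost bound in Lemma 1 corresponds to Zhang's prefix-integral bound. Tang et al. (2014) had earlier related the cost of reverse sampling to degree-weighted random seeding. Theorem 4 is close to these arguments.

The exact curve needs two further ingredients. We replace greedy selection by a one-sided form of Littlestone's (1988) Winnow, with the random-iterate conversion of Helmbold and Warmuth (1995). We then match its sample bound with a network built on Shamir's (1979) secret sharing.

## 2 Problem setup and preliminary results

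Let $G$ be a directed graph on a node set $V$, with $|V|=n$, $m$ arcs and in-degrees $d_v$. An undirected edge counts as two arcs. Logarithms are natural.

**Definition 1 (Influence).** Each node $v$ independently draws a *triggering set* of its in-neighbors, and the arcs from that set to $v$ are *live*. The influence $\Gamma(S)$ is the expected number of nodes reachable from $S$ along live arcs, and $\mathsf{OPT}_k=\max_{|S|=k}\Gamma(S)$.

In the independent cascade model, each arc is live independently with probability $p$. On an undirected graph, tossing one coin per edge gives the same function $\Gamma$. Theorems 1 and 4 hold for all triggering distributions.

**Definition 2 (Probes and costs).** A *probe* of $v$ returns a fresh sample of its triggering set at a known expected cost $c_v$. Write $c(R)=\sum_{v\in R}c_v$ and $W=c(V)>0$. We use two cost measures.

- An *edge query* reveals one entry of a node's list of in-neighbors. List lengths are known, as in Eckles et al. (2022). A probe queries each entry with probability $p$, so $c_v=pd_v$ and $W=pm$.
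- An *interview* reveals a node's whole list, with the arc probabilities. Here $c_v=1$ and $W=n$.

**Definition 3 (Random seeding).** Let $B$ be the set of values of $J$ independent draws from the distribution $c_v/W$. Define $\mathsf{RAND}(J)=\mathbb E\,\Gamma(B)$. For interviews, this is uniform random seeding.

A *trace* starts at a uniformly random node and probes it. It then probes every newly named node, once each, until none is left. The set $R$ of nodes it finds is distributed as the set of nodes with a live path to the start. Hence (Borgs et al. 2014)
$$\Gamma(S)=n\,\mathbb P(R\cap S\ne\emptyset).\tag{1}$$

## 3 Approximation guarantees with more seeds and fewer queries

The algorithm divides its seeds into two groups. One group is random and takes care of traces that are expensive to follow. The other is learned from the cheap traces.

### 3.1 Tracing on a random allowance

> **Algorithm 1: SURVEY$(J,a)$.** Repeat $a+1$ times:
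> 1. Draw an exponential *allowance* with mean $W/J$.
> 2. Run traces one after another, subtracting $c_v$ from the allowance before each probe of $v$.
> 3. When the next probe cannot be afforded, abandon the current trace and end the round.
>
> Return the completed traces $R_1,\dots,R_N$.

Define
$$b=1-\mathbb E\,e^{-Jc(R)/W},\qquad \phi(S)=\frac{\mathbb E\big[\mathbf 1\{R\cap S\neq\emptyset\}\,e^{-Jc(R)/W}\big]}{1-b}.$$

**Lemma 1 (Bounding the cost).** *Successive traces are independent and identically distributed. Each is abandoned with probability $b$, and a completed trace meets $S$ with probability $\phi(S)$. The expected cost of SURVEY is at most $(a+1)W/J$. Moreover,*
$$\mathbb E N\le 2n(a+1),\qquad (1-b)\,\mathbb E\frac1{N+1}\le\frac ba.$$

The allowance is tuned so that a trace is no more likely to be abandoned than to be hit by $J$ random seeds.

**Lemma 2 (Bounding the loss from abandoned traces).** *For every set $S$,*
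$$n(1-b)\phi(S)\;\le\;\Gamma(S)\;\le\; n\big(b+(1-b)\phi(S)\big)\;\le\;\mathbb E\,\Gamma(B\cup S).$$
*In particular, $nb\le\mathsf{RAND}(J)$.*

### 3.2 Learning seeds from the completed traces

The second step maintains a seeding distribution. When a trace is poorly covered, everyone named in it becomes more likely to be seeded.

> **Algorithm 2: LEARN$(s,\theta,\gamma)$.**
> 1. Let $\pi_1$ be uniform on $V$.
> 2. For $t=1,\dots,N$: if $\pi_t(R_t)<\theta$, obtain $\pi_{t+1}$ by multiplying the weight of every node of $R_t$ by $\gamma$ and normalizing. Otherwise set $\pi_{t+1}=\pi_t$.
> 3. Choose $t$ uniformly from $\{1,\dots,N+1\}$ and return the set $S$ of $s$ independent draws from $\pi_t$.

For $\theta>0$ and $\gamma>1$, put
$$M=\frac{k\log(n/k)}{\log\gamma},\qquad \kappa=\max\Big\{1,\frac{k\theta(\gamma-1)}{\log\gamma}\Big\}.\tag{2}$$

To enforce a hard budget, we may interrupt SURVEY just before it exceeds the budget and give LEARN the traces completed so far. Let $\zeta$ be the probability of an interruption, so that $\zeta=0$ when there is no hard budget.

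**Lemma 3 (Bounding the learning loss).** *For every set $O$ of $k$ nodes,*
$$(1-b)\,\mathbb E\phi(S)\ge\frac{1-e^{-s\theta}}{\kappa}\Big((1-\zeta)(1-b)\phi(O)-\frac{Mb}{a}\Big).$$

Extra seeds allow a small threshold $\theta$ and therefore a multiplier $\gamma$ of order $\lambda$. This is the source of the factor $\log\lambda$ in the trade-off.

### 3.3 Combining random and learned seeds

If $b$ is large, the random seeds do well. If $b$ is small, the survey completes many traces and the learned seeds do well. The algorithm uses both groups, so it never has to estimate $b$ or $\mathsf{OPT}_k$.

**Theorem 1.** *Let $J,s,a$ be positive integers and let $0<\epsilon<1$. Suppose $\gamma:=s/(k\log(1/\epsilon))\ge e$, and set $\theta=\log(1/\epsilon)/s$. Run SURVEY$(J,a)$ and LEARN$(s,\theta,\gamma)$, and draw $B$ independently as in Definition 3. On every network, the expected cost is at most $(a+1)W/J$, and*
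$$\mathbb E\,\Gamma(B\cup S)\ge(1-\epsilon)(1-\zeta)\,\frac a{a+M}\,\mathsf{OPT}_k.$$
*The expected running time is polynomial in $n,J,s,a$.*

**Corollary 1.** *Let $0<\epsilon\le1/e$ and $K=\lambda k\le n$, with $\lambda\ge8\log^2(1/\epsilon)$. One can find at most $K$ seeds with expected spread at least $(1-2\epsilon)\mathsf{OPT}_k$ at expected cost at most $18\ell W/(\epsilon\lambda)$.*

### 3.4 The exact trade-off

The ratio $a/(a+M)$ in Theorem 1 is asymptotically the best possible.

**Theorem 2.** *Let $n\to\infty$, and let $k$, $K=\lambda k$ and $\beta$ depend on $n$. Suppose that $\lambda\to\infty$, $\ell\to\infty$, $\limsup\beta<1$, and $\beta\lambda/\ell\to z\in(0,\infty)$. Consider algorithms for the independent cascade model that return at most $K$ seeds and never spend more than $\beta W$, under either cost measure. For every $\eta>0$ and all sufficiently large $n$:*

*(a) Some algorithm with polynomial expected running time achieves, on every network, expected spread at least*
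$$\Big(\frac z{1+z}-\eta\Big)\mathsf{OPT}_k.$$

*(b) For every algorithm, there is a directed network with $p=1$ and $m=(1+o(1))n$ on which its expected spread is at most*
$$\Big(1-\frac{(1-\beta)^2}{1+z}+\eta\Big)\mathsf{OPT}_k.$$

*When $\beta\to0$, the best possible guarantee therefore tends to $z/(1+z)$.*

In the hard example, almost everyone belongs to a chain and is influenced only by the previous member. Chain lengths are geometric, so a partly explored chain gives no hint of how far away its leader is. The mean length is about $zn/K$, so $K$ seeds placed in the chains reach about $z/(1+z)$ of the population.

Each leader is influenced, through a relay, by one of $k$ hidden sources, and these sources together reach every chain. Sources are indexed by polynomials of degree about $\ell$ over a field of size about $\lambda$. Finding a leader reveals one value of one hidden polynomial. The budget runs out just before interpolation becomes possible, and until then the other values remain uniformly random.

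Part (b) also shows that a few extra seeds are not enough in general. Fix $\beta<1$ and suppose $n/k\to\infty$ and $\lambda\log\lambda=o(\log(n/k))$. We may give the algorithm more seeds until $z$ is any small constant, so its guarantee is at most $1-(1-\beta)^2+o(1)$. In this range, near-optimal spread requires surveying nearly everyone.

### 3.5 Undirected networks and small cascade probabilities

The inverse dependence on $\lambda$ is not special to directed networks or to $p=1$.

**Theorem 3.** *For every $\mu\in(0,1]$ there is a constant $C$ with the following property. Let $p\in(0,1]$, $K=\lambda k\ge k$ and $n=kN\Delta$, where the positive integers $N$ and $\Delta$ satisfy $N\ge C\lambda^2$ and $p\Delta\ge C\log(2\lambda\Delta)$. Suppose an algorithm returns at most $K$ seeds with expected spread at least $\mu\,\mathsf{OPT}_k$ on every $(\Delta-1)$-regular undirected graph with $n$ nodes. Then on one such graph it makes at least $pm/(C\lambda)$ edge queries in expectation.*

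This matches Corollary 1 up to a factor $O(\ell)$, which is constant when $\lambda$ is a fixed power of $n/k$.

## 4 The price and the value of network information

We first consider how to divide a budget. Let a seed cost $C_S$ and a query cost $C_Q$. Balancing the two expenses in Corollary 1 gives near-optimal spread on every network for an expected total of
$$O_\epsilon\Big(C_Sk+\sqrt{C_SC_Q\,kW\log n}\Big).$$
The cost of not knowing the network thus grows roughly like the square root of its size.

In the regime of Theorem 2, the guarantee from $q$ queries is an increasing function of $qK\log(K/k)$. For a fixed value of $C_SK+C_Qq$, this product is maximized when asymptotically half of the money goes to seeds and half to the survey, whatever the two prices are.

Now suppose the number of seeds must stay at $k$. In the spirit of Akbarpour et al. (2020), we measure the value of information by the number of random seeds it replaces. The random seeds of Section 3 need not be used at all. If they would have achieved little, then the abandoned traces did not matter.

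**Theorem 4.** *For every integer $J\ge1$ and $0<\epsilon\le1$, there is an algorithm with expected cost $O(\epsilon^{-2}kW\log(en/k)/J)$ that returns a set $S$ of at most $k$ seeds satisfying, on every network,*
$$\mathbb E\,\Gamma(S)\ge\Big(1-\frac1e\Big)\Big(\frac{\mathsf{OPT}_k}{1+\epsilon}-\mathsf{RAND}(J)\Big).$$

For example, suppose $\lambda k$ uniformly random seeds reach at most $\epsilon\,\mathsf{OPT}_k$ nodes. Then interviewing an $O_\epsilon(\log n/\lambda)$ fraction of the population gives a $(1-1/e-2\epsilon)$-approximation.

Conversely, when random seeding does well, a few unseen arcs could hide a much better seed.

**Theorem 5.** *Consider independent cascade networks with arbitrary arc probabilities, accessible only through interviews. Suppose an algorithm returns $k$ seeds with expected spread at least $\mu\,\mathsf{OPT}_k$ on every $n$-node network. Let $G$ be any such network, and let $J$ satisfy $\mathsf{RAND}(J)\ge4\,\mathsf{OPT}_k/\mu$ on $G$. Then the algorithm conducts at least $\mu n/(3J)$ interviews in expectation on $G$ itself.*

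Both theorems make the price of information inversely proportional to its value in seeds. They do not amount to instance optimality. They differ by a factor $k\log n$, they compare random seeding with different multiples of the optimum, and Theorem 4 takes $J$ as an input.

## 5 Discussion and future directions

We have found the worst-case return to seeds and queries on directed networks. It is concave in the size of the survey, which agrees qualitatively with the simulations of Eckles et al. (2022).

In some models a sublinear survey suffices without extra seeds. For the linear threshold model, Eckles et al. give a bound of $O_\epsilon(nk^2\log n)$ edge queries. For undirected graphs with the standard uniform weights, Appendix B proves the following.

**Theorem 6.** *In the linear threshold model with weights $1/d_v$ on any undirected graph, one can find $k$ seeds with expected spread at least $(1-1/e)\mathsf{OPT}_k-\epsilon n$. The expected number of edge queries is*
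$$O\Big(\epsilon^{-2}k\log(en/k)\cdot\min\{1+m/n,\ \sqrt n\log n\}\Big).$$

Several questions remain. The exact curve is attained on directed networks with $p=1$, whose members report only who influences them. We do not know whether the factor $\ell$ is needed on undirected networks. We also do not know the exact curve when $\beta$ is constant or $\lambda$ is polynomial in $n$. Finally, traces may require many successive waves of interviews, and it would be useful to put a price on those waves too.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

By memorylessness, the unspent allowance at the start of each trace is exponential with mean $W/J$ and independent of earlier traces. A trace whose full set would be $R$ is completed exactly when this allowance is at least $c(R)$. That has probability $e^{-Jc(R)/W}$, which proves the distributional claims.

Call the sum of $c_v$ over all probes the *nominal cost*. It is at most the sum of the $a+1$ allowances. Each decision to probe precedes the probe's outcome, so the expected cost equals the expected nominal cost. This is at most $(a+1)W/J$.

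Since $R$ contains its starting node,
$$b\ge\frac1n\sum_v(1-e^{-Jc_v/W})\ge\frac{1-e^{-J}}n\ge\frac1{2n}.$$
The survey ends at the $(a+1)$-st abandonment, so $\mathbb P(N=j)=\binom{j+a}{a}b^{a+1}(1-b)^j$. Thus $\mathbb EN=(a+1)(1-b)/b\le2n(a+1)$. Also,
$$(1-b)\,\mathbb E\frac1{N+1}=\frac ba\sum_{j\ge0}\binom{j+a}{a-1}b^a(1-b)^{j+1}\le\frac ba,$$
because the summands are the probabilities of distinct values of a negative binomial variable. ∎

### A.2 Proof of Lemma 2

The probability that a trace is completed and meets $S$ is $(1-b)\phi(S)$, and the probability that it is abandoned is $b$. Together with (1), this gives the first two inequalities. For the third,
$$1-\frac{\mathbb E\,\Gamma(B\cup S)}n=\mathbb E\Big[\mathbf 1\{R\cap S=\emptyset\}\Big(1-\frac{c(R)}W\Big)^J\Big]\le(1-b)(1-\phi(S)).$$
Taking $S=\emptyset$ gives $nb\le\mathsf{RAND}(J)$. ∎

### A.3 Proof of Lemma 3

**A deterministic bound.** Run the updates on any sequence $R_1,\dots,R_T$. Let $y_t=\pi_t(R_t)$ and $U=\{t:y_t<\theta\}$. For $o\in O$, let $u_o$ count the $t\in U$ with $o\in R_t$. Then
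$$\pi_{T+1}(o)=\frac{\gamma^{u_o}}{n\prod_{t\in U}(1+(\gamma-1)y_t)}.$$
The inequality of arithmetic and geometric means gives $\prod_{o\in O}\pi_{T+1}(o)\le k^{-k}$. Taking logarithms,
$$\log\gamma\sum_{o\in O}u_o\le k\log(n/k)+k(\gamma-1)\sum_{t\in U}y_t.$$
A trace that meets $O$ either is counted in some $u_o$ or has $y_t\ge\theta$. By (2),
$$\sum_{t\le T}\mathbf 1\{R_t\cap O\ne\emptyset\}\le M+\kappa\sum_{t\le T}\min\{1,y_t/\theta\}.\tag{3}$$

**Taking expectations.** Consider the uninterrupted survey. Let $\mathcal H$ record which traces were abandoned, together with the full histories of those traces. Condition on $\mathcal H$. Then $N$ is fixed and the histories of the completed traces are independent and identically distributed. Append one more independent completed trace $R_{N+1}$.

Let $N'\le N$ be the number of traces completed within the budget. The event $\{t\le N'+1\}$ and the distribution $\pi_t$ are determined by the first $t-1$ completed histories. They are therefore jointly independent of $R_t$.

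Let $\phi_t$ be the probability, given $\pi_t$, that $s$ draws from $\pi_t$ meet a fresh completed trace. By concavity,
$$1-(1-y)^s\ge1-e^{-sy}\ge(1-e^{-s\theta})\min\{1,y/\theta\}.$$
Using this, and then (3) with $T=N'+1$, we get
$$\mathbb E\Big[\sum_{t\le N'+1}\phi_t\,\Big|\,\mathcal H\Big]\ge\frac{1-e^{-s\theta}}\kappa\Big(\phi(O)\,\mathbb E[N'+1\mid\mathcal H]-M\Big).$$
LEARN selects each $t\le N'+1$ with probability at least $1/(N+1)$. Hence
$$\mathbb E[\phi(S)\mid\mathcal H]\ge\frac{1-e^{-s\theta}}\kappa\Big(\phi(O)\,\mathbb P(N'=N\mid\mathcal H)-\frac M{N+1}\Big).\tag{4}$$
Average over $\mathcal H$, multiply by $1-b$, and apply Lemma 1 and $\mathbb P(N'=N)\ge1-\zeta$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Here $k\theta=1/\gamma$ and $\log\gamma\ge1$, so $\kappa=1$. Also $1-e^{-s\theta}=1-\epsilon$. Let $O$ be optimal and put $X=\mathbb E\,\Gamma(B\cup S)$. Lemma 2 gives $X\ge nb$. Lemmas 2 and 3 together give
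$$X\ge nb+(1-\epsilon)\Big((1-\zeta)n(1-b)\phi(O)-\frac Ma nb\Big)\ge(1-\epsilon)\Big((1-\zeta)\mathsf{OPT}_k-\frac Manb\Big).$$
Since $nb\le X$, it follows that $(1+M/a)X\ge(1-\epsilon)(1-\zeta)\mathsf{OPT}_k$. The bounds on cost and running time follow from Lemma 1.

For the corollary, take $J=\lfloor K/2\rfloor\ge K/3$, $s=\lceil K/2\rceil$ and $a=\lceil M/\epsilon\rceil$, with no hard budget. The hypotheses give $\max\{e,\sqrt\lambda\}\le\gamma\le n/k$, so $1\le M\le2k\ell$. The guarantee is at least $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$. The expected cost is at most $(3M/\epsilon)(3W/K)\le18\ell W/(\epsilon\lambda)$. ∎

### A.5 Proof of Theorem 2(a)

The hypotheses give $K/n=\lambda^{1-\ell}\to0$. If $pm\le K-k$, then $\mathsf{OPT}_k\le k+pm\le K$ and any $K$ distinct seeds suffice. So under either cost measure we may assume $W\ge K-k$. The budget $q=\beta W$ is then at least $\beta(K-k)\sim zk\ell$, which tends to infinity.

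Fix a small $\delta>0$ and apply Theorem 1 with hard budget $q$ and
$$J=\lceil(1-\delta)K\rceil,\qquad s=K-J,\qquad\epsilon=\delta,\qquad a=\lfloor(1-2\delta)\beta K\rfloor.$$
Then $\log\gamma\sim\log\lambda$, so $M\sim k\ell$. Consequently $a\to\infty$ and $a/M\to(1-2\delta)z$.

The sum of the allowances has mean at most $(1-\delta+o(1))q$ and relative standard deviation $(a+1)^{-1/2}$. For interviews, the actual cost is at most the nominal cost. For edge queries, their difference is a sum of martingale differences with conditional variances $d_vp(1-p)\le c_v$. Its variance is therefore at most the expected nominal cost, which is at most $q$.

Chebyshev's inequality now gives $\zeta\to0$, uniformly over networks. The guarantee of Theorem 1 tends to
$$(1-\delta)\frac{(1-2\delta)z}{1+(1-2\delta)z},$$
and it suffices to take $\delta$ small. ∎

### A.6 Proof of Theorem 2(b)

Fix a small $\delta>0$. Let $\mathbb F$ be a field whose size $Q$ is a power of two with $\lambda/\delta\le Q<2\lambda/\delta$. Put
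$$r=\lfloor(1-\delta)\ell\rfloor,\qquad\tau=(1-2\delta)\frac K{zn}.$$
Then $\tau\to0$ and $\tau n\to\infty$.

**The public part of the network.** For each $i\in\{1,\dots,k\}$, group $i$ contains a *relay* $(i,x,y)$ for every $x,y\in\mathbb F$. It also contains a *source* $(i,g)$ for every polynomial $g$ over $\mathbb F$ of degree at most $r$. Source $(i,g)$ has an arc to $(i,x,g(x))$ for every $x$.

Since $Q^{r+2}=(n/k)^{1-\delta+o(1)}$, this part has $o(n)$ nodes and $o(n)$ arcs. We reveal it to the algorithm for free.

**The hidden part.** The other $n'\sim n$ nodes are *members*. Draw the following independently:

- a uniformly random permutation $\sigma$ of the members consisting of one cycle;
- uniformly random polynomials $g_1,\dots,g_k$ of degree at most $r$;
- for each member, a coin that makes it a *leader* with probability $\tau$, and a uniform label $(i,x)\in\{1,\dots,k\}\times\mathbb F$.

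Every member has exactly one in-neighbor. For a leader labeled $(i,x)$, it is the relay $(i,x,g_i(x))$. For any other member $v$, it is $\sigma(v)$. Set $p=1$.

In-degrees reveal nothing, and an edge query to a member is equivalent to an interview. Also $m\sim n$, so the algorithm makes at most $q\sim\beta n$ queries under either cost measure.

If a leader exists, the sources $(i,g_i)$ together reach every member. Otherwise a single member does. Thus $\mathsf{OPT}_k\ge n'$ always. By averaging, it suffices to bound the expected spread of a deterministic algorithm on this random network. We may assume that it never repeats a query.

**What the algorithm knows.** Let $D_i$ count the queried leaders with a label in group $i$, and let $D=\sum_iD_i$. Each newly queried member has a fresh coin and label. So $D_i$ is stochastically dominated by $\mathrm{Bin}(q,\tau/k)$, whose mean is $(1-2\delta+o(1))\ell$. Since $\ell\to\infty$,
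$$\max_i\mathbb P(D_i>r)=o(1).\tag{5}$$
Likewise, $D$ is dominated by $\mathrm{Bin}(q,\tau)$.

The revealed values of $\sigma$ divide the members into directed paths, which we call *blocks*. There is no revealed cycle, because $q<n'$. The *head* of a block is its unique member whose $\sigma$-value is unrevealed. A head is either unqueried or a queried leader, and every other member of the block has been queried.

A transcript imposes separate constraints on $\sigma$, on the polynomials, and on the coins and labels of the queried members. Given the transcript, the following are therefore independent:

- the cyclic order of the blocks, which is uniform;
- the coins and labels of unqueried members, which keep their original laws;
- the polynomials, which are uniform subject to their revealed values.

**Seeds placed among the members.** Condition on the transcript, which also fixes the seed set. Call a block *marked* if it contains a seed or its head is a queried leader. There are $h\le K+D$ marked blocks, and together they contain at most $q+K$ members.

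Let $T$ count the unmarked blocks whose heads are leaders. Every unqueried member is a head, so $T$ stochastically dominates $\mathrm{Bin}(n'-q-K,\tau)$.

Fix a member $v$ of an unmarked block, and condition also on which members are leaders. Follow in-arcs backward from $v$ until reaching a marked block or a leader. If the head of $v$'s block is a leader, the walk ends there. Otherwise, the first block it meets among the $h$ marked blocks and the $T$ unmarked leader blocks is uniform among them. In either case, with probability at least
$$\frac T{K+D+T},\tag{6}$$
the walk ends at an unqueried leader without having met a seed. This bound is trivial if $T=0$.

**Seeds placed among sources and relays.** On that event, $v$ adopts only if the leader's relay $(i,x,g_i(x))$ adopts. The label $(i,x)$ is still uniform.

Suppose $D_i\le r$. The point $x$ has been revealed for $g_i$ with probability at most $r/Q$. If it has not, then $g_i(x)$ is uniform in $\mathbb F$, because any $r+1$ or fewer values of a uniform polynomial at distinct points are independent and uniform.

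For fixed $(i,x)$, each seed in group $i$ activates at most one relay of the form $(i,x,\cdot)$. The average number of seeds per group is at most $\lambda$. So the relay adopts with probability at most
$$\frac1k\sum_i\mathbf 1\{D_i>r\}+\frac{r+\lambda}Q.\tag{7}$$
By (5) and $\ell/\lambda\le1/z+o(1)$, the expectation of (7) is at most $\delta(1+1/z)+o(1)$.

**Conclusion.** With probability $1-o(1)$, we have $D\le(\beta+o(1))\tau n$ and $T\ge(1-\beta-o(1))\tau n$. Also $K=\tau nz/(1-2\delta)$. At least $n'-q-K=(1-\beta-o(1))n$ members lie in unmarked blocks. By (6) and (7), the expected number of nodes that do not adopt is at least
$$n(1-\beta)\Big(\frac{1-\beta}{1+z/(1-2\delta)}-\delta\Big(1+\frac1z\Big)\Big)-o(n).$$
Since $\mathsf{OPT}_k\ge n-o(n)$, taking $\delta$ small proves the claim. ∎

### A.7 Proof of Theorem 3

**Construction.** Start with $k$ regions, each consisting of $N$ disjoint cliques of size $\Delta$. Let $L=2^H$ be the least power of two that is at least $4\lambda/\mu$. Independently in each region, assign distinct random cliques to the $2L-1$ vertices of a complete binary tree with $L$ leaves.

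A *switch* between two cliques replaces edges $\{u,v\}$ and $\{u',v'\}$, one from each, by $\{u,u'\}$ and $\{v,v'\}$. The new edges occupy the same list positions, so degrees are unchanged. Join each clique at height $j$ to its parent by $\lceil(j+1)/p\rceil$ switches, where leaves have height $0$.

A clique takes part in at most $6H/p$ switches. Choose its switched edges as a uniformly random matching, which is possible when $C$ is large. The resulting graph is simple.

Each region has at most $\sum_{j\ge0}L2^{-j}\cdot2(j+1)/p=8L/p$ switches, and each switch alters four list entries. By symmetry, a fixed entry is altered with probability at most $32Lk/(pm)$. A fixed node belongs to a tree with probability at most $2L/N$.

**The optimum.** In a clique with a matching removed, a set of $j\le\Delta/2$ nodes has at least $j\Delta/4$ edges leaving it. The live edges therefore fail to connect the clique with probability at most
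$$\sum_{j\ge1}(\Delta e^{-p\Delta/4})^j\le\frac1{3(H+1)}$$
for large $C$. The probability that some link on a given root-to-leaf path has no live edge is at most $\sum_{j\ge0}e^{-2(j+1)}<1/6$. So a seed in the root clique reaches all of a given leaf clique with probability at least $1/2$. Hence $\mathsf{OPT}_k\ge kL\Delta/2$.

**The algorithm.** Let $X$ count the trees that receive a seed. The spread is at most $K\Delta+2L\Delta X$, and $K\le\mu kL/4$. The guarantee therefore forces $\mathbb EX\ge4\eta k$, where $\eta=\mu/32$.

Let $\bar q$ be the expected number of queries. Call a region *busy* if it receives more than $\bar q/(\eta k)$ queries or more than $\lambda/\eta$ seeds. The expected number of busy regions is at most $2\eta k$.

Fix a region, the algorithm's coins and all the other regions. Compare the actual run with the run in which this region is left unaltered. The latter run is independent of the region's tree. If the region is not busy and its tree is seeded, one of the following happens:

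- One of the unaltered run's first $\bar q/(\eta k)$ queries to the region addresses an altered entry.
- The unaltered run places at most $\lambda/\eta$ seeds in the region, and one of them lies in the tree.

Summing over regions,
$$4\eta\le2\eta+\frac{32L\bar q}{\eta pm}+\frac{2\lambda L}{\eta N}.$$
The last term is at most $\eta$ for large $C$. Thus $\bar q\ge\eta^2pm/(32L)$, and $L<8\lambda/\mu$ completes the proof. ∎

### A.8 Proof of Theorem 4

Run SURVEY$(J,a)$ and LEARN$(k,1/k,1+\epsilon)$ with $a=\lfloor M/\epsilon\rfloor+1$, and return $S$ alone. Here $\kappa=\epsilon/\log(1+\epsilon)\le1+\epsilon$ and $M\le2k\log(n/k)/\epsilon$. Lemma 1 gives the cost. Lemmas 2 and 3 give
$$\mathbb E\,\Gamma(S)\ge n(1-b)\,\mathbb E\phi(S)\ge\frac{1-1/e}\kappa\big(\mathsf{OPT}_k-(1+\epsilon)\mathsf{RAND}(J)\big).$$
If the bracket is negative, there is nothing to prove. Otherwise use $\kappa\le1+\epsilon$. ∎

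### A.9 Proof of Theorem 5

Throughout, $\Gamma$, $\mathsf{OPT}_k$ and $\mathsf{RAND}$ refer to $G$. Draw nodes $h,v_1,\dots,v_J$ independently and uniformly, and let $B=\{v_1,\dots,v_J\}$. Form $G'$ by giving $h$ an arc of probability one to every node of $B\setminus\{h\}$. The optimum of $G'$ is at least $\Gamma(B)$. So the algorithm's expected spread on $G'$ is at least $\mu\,\mathsf{RAND}(J)$.

Run the algorithm on $G$ and $G'$ with the same coins. Let $I$ be the set of nodes interviewed on $G$, and let $S$ be the output on $G$. Both are independent of $h,v_1,\dots,v_J$.

If $B\cap I=\emptyset$, the output on $G'$ is also $S$. The cascade from $S$ in $G'$ equals its cascade in $G$ unless the latter reaches $h$, which has probability $\Gamma(S)/n$. This case contributes at most $2\,\mathsf{OPT}_k$ to the expected spread.

If $v_j\in I$, any output has spread at most
$$\mathsf{OPT}_k+\Gamma(B)\le2\,\mathsf{OPT}_k+\Gamma(\{v_i:i\ne j\}).$$
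The right side is independent of the event $v_j\in I$, which has probability $\mathbb E|I|/n$. Therefore
$$\mu\,\mathsf{RAND}(J)\le2\,\mathsf{OPT}_k+\frac{J\,\mathbb E|I|}n\big(2\,\mathsf{OPT}_k+\mathsf{RAND}(J)\big).$$
Using $2\,\mathsf{OPT}_k\le\mu\,\mathsf{RAND}(J)/2$ and $\mu\le1$ gives $\mathbb E|I|\ge\mu n/(3J)$. ∎

## Appendix B: The linear threshold model

With weights $1/d_v$, the triggering set of a non-isolated node is one uniformly random neighbor (Kempe et al. 2003). A trace is therefore a simple random walk, run until it first revisits a node. It costs at most $|R|$ edge queries.

**Lemma 4 (Bounding the length of a trace).** *On every undirected graph, $\mathbb E|R|\le1+m/n$ and $\mathbb E|R|=O(\sqrt n\log n)$.*

*Proof.* By (1), $\mathbb E|R|=\frac1n\sum_v\Gamma(\{v\})$. The first bound follows from the known inequality $\Gamma(\{v\})\le1+d_v$ (see Schoenebeck and Tao 2020), whose proof we recall. The quantity $\Gamma(\{v\})-1$ is the sum of $\prod_{i=1}^j1/d_{x_i}$ over self-avoiding paths $v,x_1,\dots,x_j$ with $j\ge1$. Each term is $d_v$ times the probability that a walk from $v$ follows the path and then steps back. These events are disjoint.

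For the second bound, we use a standard last-exit decomposition (see Lawler 1991). Walks from isolated nodes can be ignored. Let $P$ be the transition matrix, $L=\lceil4\sqrt n\rceil$ and $g(x,y)=\sum_{i=1}^LP^i(x,y)$. For a set $D$, let $e_D(y)$ be the probability that a walk from $y$ avoids $D$ at times $1,\dots,L$. Splitting according to the last visit to $D$ in this time range gives
$$\sum_{y\in D}g(x,y)\,e_D(y)\le1.\tag{8}$$

Consider a walk $x_0,\dots,x_T$ from a uniform start, with $T=16jL$, divided into $16j$ stretches of $L$ steps. A stretch starting from $x$ is *good* if at least half of its steps land on nodes $y$ with $g(x,y)\ge L/(4n)$. The expected number of steps landing on other nodes is at most $L/4$. So each stretch is good with probability at least $1/2$, whatever the past. By Hoeffding's inequality, at least $4j$ stretches are good except with probability $e^{-2j}$.

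Call time $t$ *forward-risky* if a fresh walk from $x_t$ visits $\{x_0,\dots,x_t\}$ during steps $1,\dots,L$ with probability at least $1/4$. Define *backward-risky* in the same way, using $\{x_t,\dots,x_T\}$.

Suppose the walk is self-avoiding. In a good stretch, let $D$ be the set of at least $L/2$ visited nodes with $g(x,y)\ge L/(4n)$. Since $L^2\ge16n$, inequality (8) gives some $y\in D$ with $e_D(y)\le1/2$. Every good stretch therefore contains a risky time of one of the two kinds. From $4j$ good stretches, we can select $j$ times of the same kind that are at least $L$ apart.

Whether $t$ is forward-risky depends only on the walk up to time $t$. After such a time, the walk revisits a node within $L$ steps with probability at least $1/4$. Apply the strong Markov property at the first forward-risky time, then at the first one at least $L$ steps later, and so on. The probability of being self-avoiding with $j$ such times is at most $(3/4)^{j-1}$.

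Reversing a path exchanges the two kinds of risky times. It changes the path's probability by the ratio of its endpoint degrees, which is at most $n$. Hence
$$\mathbb P(|R|>16jL)\le e^{-2j}+(n+1)(3/4)^{j-1}.$$
Summing this tail bound gives $\mathbb E|R|=O(L\log n)$. ∎

**Proof of Theorem 6.** Take $s=k$, $\theta=1/k$ and $\gamma=1+\epsilon$. Run LEARN on $N=\lceil M/\epsilon\rceil$ full traces, with no abandonment. Inequality (4) applies with $\phi=\Gamma/n$ and $N'=N$. It gives
$$\mathbb E\,\Gamma(S)\ge(1-1/e)\mathsf{OPT}_k-2\epsilon n.$$
The expected number of queries is at most $N\,\mathbb E|R|$. Apply Lemma 4 and replace $\epsilon$ by $\epsilon/2$. ∎
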